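\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{Near-Tight Classical Query Bounds for the Dual of\\ $\ell_q$-$\ell_1$ Matrix Games in the Sublinear Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{n\times d}$ have rows in the unit $\ell_p$ ball, where $p\ge2$ is fixed and $1/p+1/q=1$. The dual of the $\ell_q$-$\ell_1$ matrix game asks for a convex combination of the rows whose $\ell_p$ norm is within $\eps$ of the minimum. Li, Wang, Chakrabarti and Wu gave an $\tilde O((n+d)/\eps^2)$-time algorithm for this game and applied it to the approximate Carath\'eodory problem. We determine how far this can be improved for the dual problem. For all small $\eps$ and all $n,d\ge\eps^{-2}$, its classical randomized entry-query complexity is
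\[
\tilde\Theta\Big(\frac n{\eps^2}+\frac d{\eps^q}\Big)\ \text{ if }p\le4,\qquad
\tilde\Theta\Big(\frac n{\eps^2}+\frac d{\eps^q}+\frac{d^{(p-4)/(p-2)}}{\eps^{2p/(p-2)}}\Big)\ \text{ if }p>4.
\]
For every $p>4$, the third term dominates the other two in a polynomial range of dimensions. The upper bound comes from a new algorithm with the same running time. For the approximate Carath\'eodory problem, where the target lies exactly in the convex hull, we show that this algorithm is optimal up to logarithms when $p\le4$. Our lower bound for the third term uses targets within distance $O(n^{-1/2})$ of the hull.
\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Fix $p\ge2$ and $q=p/(p-1)$, and let $A\in\R^{n\times d}$ have rows $A_i$ with $\|A_i\|_p\le1$. By the minimax theorem, the value of the $\ell_q$-$\ell_1$ matrix game has two descriptions:
\begin{equation}\label{eq:game}
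\sigma=\max_{\|x\|_q\le1}\ \min_{i\in[n]}A_ix=\min_{\lambda\in\Delta_n}\|A^\top\lambda\|_p ,
\end{equation}
where $\Delta_n$ is the probability simplex. We call $\lambda\in\Delta_n$ an \emph{$\eps$-dual solution} if $\|A^\top\lambda\|_p\le\sigma+\eps$. Finding one is the problem of finding a nearest point of a convex hull in $\ell_p$, up to additive error. The case $\sigma=0$ is the approximate Carath\'eodory problem \citep{barman,mirrokni}.

\citet{li} solve \eqref{eq:game} in classical time $\tilde O((n+d)/\eps^2)$, and obtain from this the first sublinear algorithm for approximate Carath\'eodory in $\ell_p$. The same running time was known at the two endpoints, for $p=2$ \citep{chw} and for zero-sum games \citep{gk}. It is smaller than $nd$ only when $n,d\gtrsim\eps^{-2}$, so we call $n,d\ge\eps^{-2}$ the \emph{sublinear regime}.

The lower bound of \citet{li} is $\Omega(n+d)$, for finding $x$ at constant accuracy. It leaves the joint dependence on dimension and accuracy open. Since the endpoints agree, one might expect $(n+d)/\eps^2$ to be the answer for every $p$ in between. For the dual problem this is false for every finite $p>2$.

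\paragraph{Contributions.}
An algorithm accesses $A$ through queries, each of which returns one entry. Define
\begin{equation}\label{eq:H}
H=\begin{cases}0,&2\le p\le4,\\[2pt] d^{(p-4)/(p-2)}\,\eps^{-2p/(p-2)},&p>4.\end{cases}
\end{equation}

\begin{theorem}[Main Theorem]\label{thm:main}
For every fixed $p\in[2,\infty)$ there is $\eps_0>0$ such that the following hold whenever $0<\eps\le\eps_0$ and $n,d\ge\eps^{-2}$.
\begin{itemize}
\item A randomized algorithm finds an $\eps$-dual solution with probability at least $2/3$ using $\tilde O(n/\eps^2+d/\eps^q+H)$ queries and time (Theorem~\ref{thm:upper}).
\item Every classical randomized algorithm that does so needs $\Omega(n/\eps^2+d/\eps^q+H/\log^4n)$ queries in the worst case (Theorem~\ref{thm:lower}).
\end{itemize}
\end{theorem}

Thus, in high dimension, the cost per column falls from $\eps^{-2}$ to $\eps^{-q}$. For large $p$ this is almost a quadratic saving. When $p\le4$, it is available throughout the sublinear regime. When $p>4$ there is a further obstruction: for $n\approx\eps^{-2}$, the term $H$ dominates whenever
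\[
\eps^{-2}\ll d\ll\eps^{-pq/2}.
\]
For example, let $p=6$, $n=\eps^{-2}$ and $d=\eps^{-3}$. The previous upper bound is $\tilde O(\eps^{-5})$, the first two terms give $\eps^{-4.2}$, and the complexity is $\tilde\Theta(\eps^{-4.5})$.

The theorem concerns the dual output $\lambda$ and classical algorithms. Our algorithm never writes down the vector $x$, and we make no claim about the quantum results of \citet{li}. The first two terms of the lower bound hold under the promise $\sigma=0$. We prove the third under the weaker promise $\sigma=O(n^{-1/2})$.

The origin of $H$ can be described informally. Take a random sign matrix scaled by $d^{-1/p}$, and give most rows a small bias $\beta$ on a hidden set of about $\beta^{-2}$ columns. The bias has $\ell_p$ norm about $\beta^{1-2/p}d^{-1/p}$, which we set to be of order $\eps$. A solution must then concentrate on unbiased rows. To recognize even one such row, an algorithm has to locate a sizable part of the hidden set, at a cost of about $\beta^{-2}$ queries for each of the $d$ columns. The product $d/\beta^2$ is of order $H$. A potential function on the posterior of the hidden set turns this into a proof for all adaptive algorithms.

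The matching algorithm uses the primal-dual framework of \citet{chw} and \citet{li}, but it cannot afford to read a row in every round. It has three main ingredients.
\begin{itemize}
\item Each coordinate of $x$ is confined to an interval that only grows. A strengthened regret bound shows that the \emph{final} interval lengths have bounded $\ell_q$ norm. Hence one vector of bounded norm dominates all the iterates.
\item Because of this domination, the few largest entries of each column can be discarded. About $\eps^{-q}$ complete rows then suffice to learn the scale of every column.
\item Columns are sampled at rates that depend on these scales, and are screened cheaply before they are read. The cost of screening produces the term $H$.
\end{itemize}

\paragraph{Related work.}
The closest results are those of \citet{li} and \citet{chw}. To our knowledge, $\tilde O((n+d)/\eps^2)$ was the best bound for the dual problem in the sublinear regime. For $p=2$, Clarkson et al.\ also prove an $\Omega((n+d)/\eps^2)$ lower bound for classification by planting single entries. Our elementary $\Omega(d/\eps^q)$ bound follows that idea. We also borrow their clipped estimators, and their device of reading the sampled row in only a random fraction of the rounds, which gives time $\tilde O(n/\eps^2+d/\eps)$ for minimum enclosing balls. \citet{mirrokni} and \citet{combettes} give Carath\'eodory algorithms that read the entire input. Both use Hadamard matrices to force a solution to be spread out, as we do in Appendix~\ref{app:lower}.

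Other work on matrix games uses different access models. The methods of \citet{carmon} make a pass over the matrix or assume sampling access to it. For the $\ell_2$-$\ell_1$ and $\ell_1$-$\ell_1$ games, the number of matrix-vector products needed is now known to be $\tilde\Theta(\eps^{-2/3})$ \citep{ks,kos,wf}.

Our instance for $H$ resembles the bandit clustering model of \citet{graf}. In their model an entry can be resampled, so one informative column suffices to classify a row. Here each entry is drawn once, and many informative columns must be found. On the algorithmic side, we use online gradient descent \citep{zinkevich} and the be-the-leader argument \citep{kv}. Our adaptive sampling rates are in the spirit of online variance reduction \citep{borsos}. The screening step is related to the level-set and precision sampling methods for frequency moments \citep{iw,ako}.

\section{Preliminaries and Notations}

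\paragraph{Notations.}
Implicit constants depend only on $p$, and a tilde hides powers of $\log(nd/\eps)$. We write $e_i$ for a standard basis vector and $\clip(y,M)$ for the point of $[-M,M]$ nearest to $y$. A \emph{power of two} may have a negative exponent. We use the identities
\[
(p-1)(q-1)=1,\qquad q(p-1)=p,\qquad q(1-2/p)=2-q.
\]
Running times charge unit cost for queries, real arithmetic, rounding, powers, logarithms and uniform random numbers.

\paragraph{Probabilistic tools.}
By Ville's inequality, a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. We use the following standard consequence.

\begin{lemma}\label{lem:chernoff}
Let $X_t\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\bar X_t=\E[X_t\mid\mathcal F_{t-1}]$. With probability at least $1-2e^{-L}$, for all $t$ at once,
\[
\sum_{s\le t}X_s\le2\sum_{s\le t}\bar X_s+L,\qquad \sum_{s\le t}\bar X_s\le2\sum_{s\le t}X_s+2L .
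\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. So $\exp\sum_{s\le t}(X_s-2\bar X_s)$ and $\exp\sum_{s\le t}(\bar X_s/2-X_s)$ are supermartingales.
\end{proof}

For two distributions on $\{\pm1\}$ with means $a$ and $b$, comparison with the $\chi^2$ divergence bounds the relative entropy by
\begin{equation}\label{eq:kl}
\mathrm{KL}(a\,\|\,b)\le\frac{(a-b)^2}{1-b^2}.
\end{equation}

\section{A Faster Sublinear Algorithm for the Dual Problem}

\begin{theorem}\label{thm:upper}
Fix $p\ge2$, and let $0<\eps<1$ and $n,d\ge\eps^{-2}$. An $\eps$-dual solution can be found with probability at least $0.9$ in time $\tilde O(n/\eps^2+d/\eps^q+H)$.
\end{theorem}

Let $\delta$ be a small constant multiple of $\eps$, and let $C_0$ be a sufficiently large constant depending on $p$. Put
\begin{gather*}
L=\lceil C_0\ln(nd/\delta)\rceil,\qquad T=\lceil L^3/\delta^2\rceil,\qquad \eta=T^{-1/2},\qquad R=\delta T/\sqrt L,\\
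\kappa=\delta^{2-q},\qquad N=\kappa T,\qquad W=12^p,\qquad r(v,h)=\max\{v^2/h^2,\kappa\}\quad(0<v\le h).
\end{gather*}
Note that $L^3\delta^{-q}\le N\le T$ and $L\sqrt T\le R$. The error terms below are $O(R)$ with constants independent of $C_0$, so they can be made any fixed fraction of $\delta T$. ``With high probability'' means with probability $1-\poly(n,d,T)e^{-L}$.

Algorithm~\ref{alg} plays the game with the constraint $\|x\|_q\le1$ replaced by the penalty $\mu\|x\|_q^q/q$. We first analyze it as a random process. It is not meant to be executed line by line: most coordinates of its vectors are never computed (Proposition~\ref{prop:impl}).

\begin{algorithm}[ht]
\caption{One run with penalty $\mu\in(0,1]$. Lines involving $i$ or $j$ apply to all $i\in[n]$, $j\in[d]$.}\label{alg}
$w_1(i)\gets1/n$;\quad $v_{1j}\gets d^{-1/p}$;\quad $x_1,S_0,z_0,Z_0\gets0\in\R^d$;\quad write $m_t=\mu t+\delta T$\;
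\For{$t=1$ \KwTo $T$}{
$h_{tj}\gets$ the least power of two that is at least $Z_{t-1,j}+v_{tj}$; abort if $\|h_t\|_p>12$\;
$\lambda_t\gets w_t/\|w_t\|_1$;\quad draw $i_t\sim\lambda_t$;\quad $a_t\gets A_{i_t}$\;
$b_{tj}\gets a_{tj}$ if $|a_{tj}|\le\sqrt N\,v_{tj}$, and $b_{tj}\gets0$ otherwise\;
$S_t\gets S_{t-1}+b_t$;\quad $z_t\gets S_t/m_t$;\quad $Z_{tj}\gets\max\{Z_{t-1,j},|z_{tj}|\}$\;
$x_{t+1,j}\gets\clip\big(x_{tj}+\eta h_{tj}^{p-2}(b_{tj}-\mu\sgn(x_{tj})|x_{tj}|^{q-1}),\ h_{tj}^{p-1}\big)$\;
draw a bit $\chi_t$ of mean $\kappa$;\quad $v_{t+1,j}\gets(v_{tj}^2+\chi_ta_{tj}^2/N)^{1/2}$\;
put each $j$ in $J_t$ independently with probability $\pi_{tj}=h_{tj}^p\,r(v_{tj},h_{tj})/W$\;
$\hat\ell_t(i)\gets\sum_{j\in J_t}A_{ij}x_{tj}/\pi_{tj}$;\quad $y_t(i)\gets\clip(\eta\hat\ell_t(i),1/2)$\;
$w_{t+1}(i)\gets w_t(i)/(1+y_t(i))$\;
}
Return $\bar\lambda=\frac1T\sum_te_{i_t}$ and $g=-\ln\|w_{T+1}\|_1/(\eta T)$.
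\end{algorithm}

Let $\tau$ be the number of completed rounds. It is a stopping time, and $\tau\ge1$ since $\|h_1\|_p\le2$. Unless indicated otherwise, sums over $t$ range over $1\le t\le\tau$. Both $v_{tj}$ and $h_{tj}$ are nondecreasing in $t$. For $t\le\tau$ we therefore have
\begin{equation}\label{eq:basic}
v_{tj}\le h_{tj}\le h_{\tau j},\quad |x_{tj}|\le h_{tj}^{p-1},\quad \sum_jh_{\tau j}^p\le W,\quad \|x_t\|_q\le12^{p-1},\quad \sum_j\pi_{tj}\le1 .
\end{equation}

We first show that $v_{tj}$ predicts the size of the entries in column $j$. Define
\[
u_{tj}(i)=\min\{1,\ A_{ij}^2/(Nv_{tj}^2)\},\qquad D_j=\sum_t|a_{tj}-b_{tj}| .
\]

\begin{lemma}\label{lem:scale}
With high probability, $\sum_t\chi_t\le3N$, $\|v_{\tau+1}\|_p\le2$, $\|D\|_p\le2\delta T/L$, and for every $j$,
\begin{equation}\label{eq:scale}
\sum_t\sum_i\lambda_t(i)u_{tj}(i)\le\frac{4L}\kappa,\qquad \sum_t\frac{b_{tj}^2}{v_{tj}^2}\le4LT .
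\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:chernoff} gives $\sum_t\chi_t\le3N$. The triangle inequality in $\ell_{p/2}$, applied to the squared coordinates, then gives $\|v_{\tau+1}\|_p^2\le1+3$.

Fix $j$ and let $X_t=\chi_tu_{tj}(i_t)$. Since $v_{t+1,j}^2/v_{tj}^2\ge1+X_t\ge2^{X_t}$, we have $\sum_tX_t\le\log_2(4d)\le L$. Apply Lemma~\ref{lem:chernoff} to $X_t$, conditioning on the previous rounds. This gives the first inequality in \eqref{eq:scale}. Conditioning on $i_t$ as well gives $\sum_tu_{tj}(i_t)\le4L/\kappa$. The second inequality follows, because $b_{tj}^2/v_{tj}^2\le Nu_{tj}(i_t)$.

Finally, $a_{tj}\ne b_{tj}$ implies $u_{tj}(i_t)=1$, so it happens at most $4L/\kappa$ times. By H\"older's inequality, $D_j^p\le(4L/\kappa)^{p-1}\sum_t|a_{tj}|^p$. Summing over $j$ gives $\|D\|_p\le(4L/N)^{1/q}T\le2\delta T/L$.
\end{proof}

Next we analyze the player who chooses rows. The estimator $\hat\ell_t(i)$ may have large variance for an individual row. We need only its $p$th moment for each row, and its variance on average under $\lambda_t$.

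\begin{lemma}\label{lem:row}
Let $G=-\eta^{-1}\ln\|w_{\tau+1}\|_1$. With high probability,
\[
\sum_tb_t\cdot x_t-O(R)\ \le\ G\ \le\ \sigma\sum_t\|x_t\|_q+O(R).
\]
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given the rounds before $t$. Then $\E_t\hat\ell_t(i)=A_ix_t$.

\emph{Bias.} We have $|\hat\ell_t(i)|^p\le|J_t|^{p-1}\sum_{j\in J_t}|A_{ij}x_{tj}/\pi_{tj}|^p$. Since $\sum_j\pi_{tj}\le1$, independence gives $\E_t[|J_t|^{p-1}\mid j\in J_t]=O(1)$. Hence
\[
\E_t|\hat\ell_t(i)|^p=O\Big(\sum_j|A_{ij}|^p(h_{tj}^p/\pi_{tj})^{p-1}\Big)=O(\kappa^{1-p}).
\]
Using $|y-\clip(y,1/2)|\le2^{p-1}|y|^p$ and $\eta/\kappa\le\delta^{q-1}/L$, we obtain
\begin{equation}\label{eq:bias}
|\eta^{-1}\E_ty_t(i)-A_ix_t|=O\big((\eta/\kappa)^{p-1}\big)=O(\delta/L).
\end{equation}

\emph{Variance.} We claim that, on the event of Lemma~\ref{lem:scale},
\begin{equation}\label{eq:var}
\sum_t\sum_i\lambda_t(i)\,\E_t\hat\ell_t(i)^2=O(LT).
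\end{equation}
Indeed, $\E_t\hat\ell_t(i)^2\le(A_ix_t)^2+\sum_jA_{ij}^2x_{tj}^2/\pi_{tj}$, and $(A_ix_t)^2=O(1)$. If $u_{tj}(i)<1$, the $j$th summand is at most $WNh_{\tau j}^pu_{tj}(i)$, because $r(v,h)\ge v^2/h^2$. By \eqref{eq:basic} and \eqref{eq:scale}, these terms contribute at most $4W^2LT$. If $u_{tj}(i)=1$, the summand is at most $(W/\kappa)A_{ij}^2h_{\tau j}^{p-2}$. By H\"older's inequality, these terms contribute at most
\[
\frac W\kappa\Big(\sum_{t,i,j}\lambda_t(i)|A_{ij}|^p\Big)^{2/p}\Big(\sum_{t,i,j}\lambda_t(i)u_{tj}(i)h_{\tau j}^p\Big)^{1-2/p}
=O\Big(\frac T\kappa\Big(\frac LN\Big)^{1-2/p}\Big).
\]
This is $O(T)$, since $(L/N)^{1-2/p}\le\delta^{q(1-2/p)}=\kappa$.

\emph{Regret.} For $|y|\le1/2$ we have $1/(1+y)\le1-y+2y^2$. Therefore
\[
\|w_{t+1}\|_1\exp\Big(\sum_{s\le t}\sum_i\lambda_s(i)\E_s[y_s(i)-2y_s(i)^2]\Big)
\quad\text{and}\quad
\frac{\exp\big(-\sum_{s\le t}\E_sy_s(i)\big)}{n\,w_{t+1}(i)}\quad(i\in[n])
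\]
are nonnegative supermartingales that start at $1$. With high probability all of them are at most $e^L$ at time $\tau$. Take logarithms, and use \eqref{eq:bias}, \eqref{eq:var} and $\|w_{\tau+1}\|_1\ge w_{\tau+1}(i)$. The result is
\[
\sum_t\lambda_t^\top Ax_t-O(R)\le G\le\min_i\sum_tA_ix_t+O(R).
\]
The minimum is at most $\sigma\sum_t\|x_t\|_q$ by \eqref{eq:game}. By Azuma's inequality, $|\sum_t(\lambda_t^\top Ax_t-a_t\cdot x_t)|=O(\sqrt{LT})$ with high probability. Lastly, $|\sum_t(a_t-b_t)\cdot x_t|\le\sum_jD_jh_{\tau j}^{p-1}=O(\|D\|_p)=O(R)$.
\end{proof}

The next lemma is the regret bound for the player who chooses $x$. The first term on its right side is the usual one. The second says that a coordinate which becomes large and later shrinks leaves an extra profit behind. This is what keeps $\|h_t\|_p$ bounded.

\begin{lemma}\label{lem:col}
On the event of Lemma~\ref{lem:scale},
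\[
\sum_t\Big(b_t\cdot x_t-\frac\mu q\|x_t\|_q^q\Big)\ \ge\ \frac{m_\tau}p\|z_\tau\|_p^p+\delta T\max\Big\{0,\ \frac{\|Z_\tau\|_p^p}{2p}-2\|z_\tau\|_p^p\Big\}-O(R).
\]
\end{lemma}
\begin{proof}
Fix a column and omit its index. Let
\[
f_t(x)=b_tx-\mu|x|^q/q,\qquad F_t(x)=S_tx-m_t|x|^q/q .
\]
Then $F_t-F_{t-1}=f_t$. The maximizer of $F_t$ is $x_t^*=\sgn(z_t)|z_t|^{p-1}$, and $\max F_t=m_t|z_t|^p/p$. Since $|b_t|\le\sqrt Nv_t\le\delta Tv_t$, we have $|z_t|\le|z_{t-1}|+v_t\le h_t$. So $|x_t^*|\le h_t^{p-1}$.

On a time interval $I$ where $h_t=h$ is constant, $x_t$ follows projected gradient ascent for the concave functions $f_t$. The domain is $[-h^{p-1},h^{p-1}]$ and the step size is $\gamma=\eta h^{p-2}$. The standard bound \citep{zinkevich} on the regret against any point of the domain is
\[
\frac{2h^{2p-2}}\gamma+\frac\gamma2\sum_{t\in I}f_t'(x_t)^2=O(L\sqrt T\,h^p)=O(Rh^p).
\]
Here we used $|f_t'(x_t)|\le|b_t|+h$, $v_t\le h$ and \eqref{eq:scale}.

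Choose $s\in[\tau]$ with $|z_s|=Z_\tau$. Cut $[1,\tau]$ after $s$ and wherever $h_t$ changes. On a piece $(t',t'']$ with $t''\le s$, compare with $x_{t''}^*$. It earns
\[
F_{t''}(x^*_{t''})-F_{t'}(x^*_{t''})\ge\max F_{t''}-\max F_{t'} ,
\]
and these lower bounds add up to $\max F_s$. On the pieces after $s$, compare with $x_\tau^*$. This point is in the domain, because $h_t\ge|z_s|\ge|z_\tau|$ for $t>s$. Each power of two is the value of $h_t$ on at most two pieces, so the total regret is $O(Rh_\tau^p)$. Thus
\[
\sum_tf_t(x_t)\ge\max F_\tau+\big(\max F_s-F_s(x_\tau^*)\big)-O(Rh_\tau^p).
\]
The term in parentheses is nonnegative. It is also at least
\[
m_s\big(Z_\tau^p/p-Z_\tau|z_\tau|^{p-1}\big)\ge m_s\big(Z_\tau^p/(2p)-2|z_\tau|^p\big),
\]
by Young's inequality. Now use $m_s\ge\delta T$, sum over the columns, and apply \eqref{eq:basic}.
\end{proof}

\begin{proposition}\label{prop:run}
If $\sigma\le\mu\le1$, then with high probability Algorithm~\ref{alg} does not abort, and
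\[
\|A^\top\bar\lambda\|_p\le(\sigma^p+\delta\mu^{p-1})^{1/p}+2\delta,\qquad
\frac\mu p\Big(\frac\sigma\mu\Big)^p-2\delta\le g\le12^{p-1}\sigma+\delta .
\]
\end{proposition}
\begin{proof}
Put $\alpha=\sigma/\mu\le1$. Take $C_0$ so large that $\|D\|_p$ and the error terms in Lemmas~\ref{lem:row} and~\ref{lem:col} add up to at most $\delta T/p$. Young's inequality gives $\sigma\|x\|_q-\mu\|x\|_q^q/q\le\mu\alpha^p/p$. The two lemmas therefore imply
\begin{equation}\label{eq:up}
\frac{m_\tau}p\|z_\tau\|_p^p+\delta T\max\Big\{0,\frac{\|Z_\tau\|_p^p}{2p}-2\|z_\tau\|_p^p\Big\}\le\frac{\mu\tau\alpha^p+\delta T}p .
\end{equation}
In particular, $\|z_\tau\|_p\le1$. On the other hand, $\|S_\tau\|_p\ge\tau\sigma-\|D\|_p$ by \eqref{eq:game}. Using Young's inequality again,
\begin{equation}\label{eq:down}
\frac{m_\tau}p\|z_\tau\|_p^p\ge\alpha^{p-1}\|S_\tau\|_p-\frac{m_\tau\alpha^p}q\ge\frac{\mu\tau\alpha^p}p-\delta T .
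\end{equation}
Together, \eqref{eq:up} and \eqref{eq:down} give $\|Z_\tau\|_p^p\le2p(3+1/p)\le7p\le4^p$. If $\tau<T$, it follows that $\|h_{\tau+1}\|_p\le2(\|Z_\tau\|_p+\|v_{\tau+1}\|_p)\le12$, so round $\tau+1$ would not abort. Hence $\tau=T$.

Now \eqref{eq:up} gives $\|z_T\|_p^p\le\alpha^p+\delta/\mu$. Also,
\[
\|A^\top\bar\lambda\|_p\le(\|S_T\|_p+\|D\|_p)/T\le\mu\|z_T\|_p+2\delta .
\]
This proves the first bound. Since $g=G/T$, the upper bound on $g$ follows from Lemma~\ref{lem:row} and \eqref{eq:basic}. The lower bound follows from Lemmas~\ref{lem:row} and~\ref{lem:col} and \eqref{eq:down}.
\end{proof}

\begin{proposition}\label{prop:impl}
If $\sigma\le\mu\le1$ and $n,d\ge\eps^{-2}$, there is a simulation of Algorithm~\ref{alg} that, with high probability, returns the same output in time $\tilde O(n/\eps^2+d/\eps^q+H)$.
\end{proposition}

The proof is in Appendix~\ref{app:impl}. It remains to choose $\mu$.

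\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with $\mu=1\ge\sigma$ and simulate Algorithm~\ref{alg}. If $g+3\delta\le\mu/(p2^p)$, halve $\mu$ and repeat. Otherwise output $\bar\lambda$.

Suppose that the conclusions of both propositions hold in every run. A halving occurs only if $\mu(\sigma/\mu)^p/p+\delta\le\mu/(p2^p)$. This implies $\sigma\le\mu/2$ and $\delta\le\mu/2$. So $\sigma\le\mu$ in all runs, and there are at most $1+\log_2(1/\delta)$ of them. For large $C_0$, a union bound justifies the supposition with probability at least $0.9$.

In the last run, $\mu<p2^p(12^{p-1}\sigma+4\delta)$. Thus $\mu^{p-1}\le C(\sigma^{p-1}+\delta^{p-1})$ for a constant $C=C(p)\ge1$, and
\[
\sigma^p+\delta\mu^{p-1}\le(\sigma+C\delta)\big(\sigma^{p-1}+(C\delta)^{p-1}\big)\le(\sigma+C\delta)^p .
\]
With $\delta=\eps/(C+2)$, the output is an $\eps$-dual solution. Halting when the time budget is exceeded makes the time bound hold in the worst case.
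\end{proof}

\section{Application to the Approximate Carath\'eodory Problem}

\begin{corollary}\label{cor:cara}
Let $p,\eps,n,d$ be as in Theorem~\ref{thm:main}. Given entry access to points $X_1,\dots,X_n,Y$ in the unit $\ell_p$ ball of $\R^d$, one can find, with probability at least $2/3$, the coefficients of a convex combination $Y'$ of $O(\eps^{-2})$ of the $X_i$ such that
\[
\|Y'-Y\|_p\le\operatorname{dist}_p\big(Y,\operatorname{conv}\{X_1,\dots,X_n\}\big)+\eps ,
\]
in time $\tilde O(n/\eps^2+d/\eps^q+H)$. This is optimal among classical algorithms up to logarithmic factors. If $Y$ is promised to lie in the hull, it remains optimal when $H=O(n/\eps^2+d/\eps^q)$, and in particular for all $p\le4$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with accuracy $\eps/4$ to the rows $(X_i-Y)/2$. Then average $k$ independent samples from the resulting distribution. By Maurey's argument \citep[see][]{barman}, the expected $\ell_p$ distance from this average to its mean is $O(k^{-1/2})$. For a suitable $k=O(\eps^{-2})$, the distance is at most $\eps/2$ with probability at least $0.9$. The lower bounds are Theorem~\ref{thm:lower} with $Y=0$.
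\end{proof}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $p\ge2$, let $\eps$ be sufficiently small, and let $n,d\ge\eps^{-2}$. Put $C_1=5\sqrt{20p}$. A classical randomized algorithm that finds an $\eps$-dual solution with probability at least $2/3$ needs
\begin{itemize}
\item[(a)] $\Omega(n/\eps^2+d/\eps^q)$ queries, even under the promise $\sigma=0$;
\item[(b)] $\Omega(H/\log^4n)$ queries, even under the promise $\sigma\le C_1/\sqrt n$.
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:lower}. For part (b) we use the following distribution, with parameters $\beta,\rho\in(0,1)$. Draw independent bits $\theta_1,\dots,\theta_n$ of mean $9/10$ and $\zeta_1,\dots,\zeta_d$ of mean $\rho$. Given these, draw independent signs $B_{ij}\in\{\pm1\}$ with
\[
\E[B_{ij}\mid\theta,\zeta]=\beta\,\theta_i\zeta_j,\qquad\text{and set }A=d^{-1/p}B .
\]
Call row $i$ \emph{good} if $\theta_i=0$, and call column $j$ \emph{hidden} if $\zeta_j=1$. The main step is to show that naming a single good row is hard.

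\begin{lemma}\label{lem:hidden}
Let $s=\lceil\log_2n\rceil+1$, and suppose that
\[
s\beta\le1/4,\qquad s^2\beta^2\rho^2d\le1/100,\qquad s^2\beta^4\rho\,Q\le1/100 .
\]
If an algorithm makes at most $Q$ queries to $B$ and outputs $I\in[n]$, then $\Pr[\theta_I=0]<1/3$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and never repeats a query. Fix a row $i$, and condition on all $\theta_{i'}$ with $i'\ne i$. The \emph{record} consists of the whole of row $i$ of $B$, followed by the answers to the queries outside row $i$. It determines $I$. Let $P_0$ and $P_1$ denote probability given $\theta_i=0$ and $\theta_i=1$, respectively.

Under $P_0$, the likelihood of any initial part of the record factors over the columns. So the bits $\zeta_j$ remain independent given that part. Write $\xi_j\in(0,1)$ for the current posterior mean of $\zeta_j$. Row $i$ is independent of $\zeta$ under $P_0$, so $\xi_j=\rho$ just after row $i$ is revealed. The likelihood ratio of the complete record is
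\[
\mathcal L=\frac{P_1(\text{record})}{P_0(\text{record})}
=\E_0\Big[\prod_j(1+\beta B_{ij}\zeta_j)\ \Big|\ \text{record}\Big]=\prod_j(1+\beta B_{ij}\xi_j).
\]
We show that $\E_0\mathcal L^{-s}\le2$.

\emph{The potential.} For $\xi\in(0,1]$, let
\[
\phi(\xi)=\xi-\rho-\rho\ln(\xi/\rho)=\int_\rho^\xi\frac{t-\rho}t\,dt\ \ge\ \frac{(\xi-\rho)^2}2 .
\]
In particular $\xi^2\le4(\rho^2+\phi(\xi))$. Define
\[
U_j=1-s\beta B_{ij}\xi_j+16s^2\beta^2\big(\rho^2+\phi(\xi_j)\big)\ \ge\ 3/4 .
\]
For $|y|\le1/(4s)$, Bernoulli's inequality gives $(1+y)^{s+2}\ge1/4$. By Taylor's theorem, $(1+y)^{-s}\le1-sy+4s^2y^2$ on this range. Hence $\mathcal L^{-s}\le\prod_jU_j$ at the end of the record. Just after row $i$ is revealed,
\[
\E_0\prod_jU_j=(1+16s^2\beta^2\rho^2)^d .
\]

\emph{One query.} A query $(i',j)$ with $i'\ne i$ changes only $\xi_j$. Write $\xi=\xi_j$ and $b=\beta\theta_{i'}$. The answer $y$ has conditional mean $b\xi$, and the new posterior is $\xi'=\xi(1+yb)/(1+yb\xi)$. Conditionally on the past, $\E_0\xi'=\xi$, and \eqref{eq:kl} gives
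\[
\E_0\phi(\xi')-\phi(\xi)=\rho\,\E_0\ln\frac{1+yb\xi}{1+yb}=\rho\,\mathrm{KL}(b\xi\,\|\,b)\le2\rho\beta^2 .
\]
This bound carries the factor $\rho$ even when $\xi$ is large, which is why adaptivity does not help. The conditional mean of $U_j$ grows by at most $32s^2\beta^4\rho\le43s^2\beta^4\rho\,U_j$. After at most $Q$ queries,
\[
\E_0\mathcal L^{-s}\le\exp\big(16s^2\beta^2\rho^2d+43s^2\beta^4\rho Q\big)\le e^{0.59}<2 .
\]

\emph{Conclusion.} By Markov's inequality, $P_0[\mathcal L<1/2]\le2^{1-s}\le1/n$. Thus $P_0[I=i]\le2P_1[I=i]+1/n$. Averaging over the other $\theta_{i'}$ and summing over $i$ gives
\[
\Pr[\theta_I=0]=\frac1{10}\sum_i\Pr[I=i\mid\theta_i=0]\le\frac1{10}\Big(2\cdot\frac{10}9\Pr[\theta_I=1]+1\Big)\le\frac{29}{90}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Assume $p>4$, let $s$ be as in Lemma~\ref{lem:hidden}, and define $\beta,\rho>0$ by
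\[
\beta\rho^{1/p}=20(C_1+1)\eps,\qquad \beta^2\rho d=800s .
\]
Solving these equations gives
\begin{equation}\label{eq:par}
\rho^{1-2/p}=\Theta\big(s/(\eps^2d)\big),\qquad d/\beta^2=\Theta\big(s^{2/(p-2)}H\big).
\end{equation}
If $s\beta>1/4$, then $H=O(ds^2)$. If $\rho>1/(80000s^3)$, then $\eps^2d=O(s^4)$, and so $H=\eps^{-4}(\eps^2d)^{(p-4)/(p-2)}=O(s^4n/\eps^2)$. In both cases the claim follows from part (a). Otherwise Lemma~\ref{lem:hidden} applies to every
\[
Q\le\frac1{100s^2\beta^4\rho}=\frac d{80000s^3\beta^2},
\]
and the right side is $\Omega(H/s^3)$ by \eqref{eq:par}. It remains to show that a solver can name a good row.

Let $K$ be the number of hidden columns. We claim that the following hold together with probability at least $0.9$:
\begin{enumerate}
\item $\sigma\le C_1/\sqrt n\le C_1\eps$;
\item $K\ge\rho d/2$;
\item for every $i$, the average of $B_{ij}$ over the hidden columns is at least $\beta(\theta_i-1/10)$.
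\end{enumerate}
Except with probability $e^{-n/80}$, there are at least $n/20$ good rows. By Khintchine's inequality, their average $\bar a$ then satisfies $\E\|\bar a\|_p^p\le(20p/n)^{p/2}$. So item 1 fails with probability at most $e^{-n/80}+1/25$. Item 2 fails with probability at most $e^{-\rho d/8}\le e^{-100}$. Given item 2, Hoeffding's inequality shows that item 3 fails with probability at most $ne^{-K\beta^2/200}\le ne^{-2s}\le1/n$. Since $n\ge\eps^{-2}$ is large, the claim follows.

On this event, let $\lambda$ be an $\eps$-dual solution, and let $M=\sum_i\lambda_i\theta_i$ be its mass outside the good rows. Apply H\"older's inequality on the hidden columns. If $M\ge1/10$, we get
\[
(C_1+1)\eps\ge\|A^\top\lambda\|_p\ge(K/d)^{1/p}\beta\,(M-1/10)\ge10(C_1+1)\eps\,(M-1/10).
\]
Hence $M\le1/5$. So an index drawn from the solver's output is good with probability at least $0.9\cdot\frac23\cdot\frac45>\frac13$. By Lemma~\ref{lem:hidden}, the solver makes $\Omega(H/s^3)$ queries.
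\end{proof}

\section{Conclusions}
For every fixed $p\ge2$, we have determined the classical query complexity of the dual $\ell_q$-$\ell_1$ game in the sublinear regime, up to logarithmic factors. Three questions remain open.
\begin{itemize}
\item Is the term $H$ necessary under the exact promise $\sigma=0$? An exact linear dependence among the rows may give an algorithm information that our instances do not provide.
\item What is the complexity when $n<\eps^{-2}$, or when only the value $\sigma$ is required? Our reductions use the output $\lambda$.
\item How many quantum queries are needed to name a good row in the setting of Lemma~\ref{lem:hidden}?
\end{itemize}

\begin{thebibliography}{99}
\bibitem[Andoni et al.(2011)]{ako} A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
\bibitem[Barman(2015)]{barman} S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. STOC, 2015.
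\bibitem[Borsos et al.(2018)]{borsos} Z. Borsos, A. Krause, and K. Y. Levy. Online variance reduction for stochastic optimization. COLT, 2018.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Coordinate methods for matrix games. FOCS, 2020. arXiv:2009.08447.
\bibitem[Clarkson et al.(2012)]{chw} K. L. Clarkson, E. Hazan, and D. P. Woodruff. Sublinear optimization for machine learning. J. ACM 59(5), 2012. arXiv:1010.4408.
\bibitem[Combettes and Pokutta(2019)]{combettes} C. W. Combettes and S. Pokutta. Revisiting the approximate Carath\'eodory problem via the Frank--Wolfe algorithm. arXiv:1911.04415.
\bibitem[Graf et al.(2025)]{graf} M. Graf, V. Thuot, and N. Verzelen. Clustering items through bandit feedback: Finding the right feature out of many. arXiv:2503.11209.
\bibitem[Grigoriadis and Khachiyan(1995)]{gk} M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett. 18(2), 1995.
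\bibitem[Indyk and Woodruff(2005)]{iw} P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. STOC, 2005.
\bibitem[Kalai and Vempala(2005)]{kv} A. Kalai and S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71(3), 2005.
\bibitem[Karmarkar et al.(2026)]{kos} I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
\bibitem[Kornowski and Shamir(2024)]{ks} G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
\bibitem[Li et al.(2021)]{li} T. Li, C. Wang, S. Chakrabarti, and X. Wu. Sublinear classical and quantum algorithms for general matrix games. AAAI, 2021. arXiv:2012.06519.
\bibitem[Mirrokni et al.(2017)]{mirrokni} V. Mirrokni, R. Paes Leme, A. Vladu, and S. C.-W. Wong. Tight bounds for approximate Carath\'eodory and beyond. ICML, 2017. arXiv:1512.08602.
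\bibitem[Wu and Fang(2026)]{wf} W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
\bibitem[Zinkevich(2003)]{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{The Sublinear Implementation: Proof Details}\label{app:impl}

\begin{proof}[Proof of Proposition~\ref{prop:impl}]
The simulation omits the abort test, which with high probability is never triggered (Proposition~\ref{prop:run}). We work on this event and on that of Lemma~\ref{lem:scale}.

We store $w_t$, the indices $i_t$, and the history of $v_t$. A row is read in full only when $\chi_t=1$. All this takes time $O(nT+dN)$. From the stored data, $h_{tj}$ and $x_{tj}$ can be computed for any one column $j$ in time $O(T)$, by replaying its updates from the start. So the remaining task is to sample $J_t$ with few replays.

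\paragraph{Nominations.}
A \emph{level} is a power of two in $[d^{-1/p},8]$. Every $h_{tj}$ is a level. In round $t$, \emph{nominate} each pair $(j,h)$, where $h\ge v_{tj}$ is a level, independently with probability $h^pr(v_{tj},h)/W$. These probabilities are known to us. The set of $j$ for which $(j,h_{tj})$ is nominated has exactly the law of $J_t$, and we take it to be $J_t$.

\paragraph{Screening.}
For every $s,j$ and level $h\ge v_{sj}$, let $\omega_{sjh}$ be a bit of mean $r(v_{sj},h)$. These bits are obtained from uniform variables that are independent of each other, of the process, and of the nominations. Define
\[
\hat S_{tjh}=\sum_{s\le t}\frac{\omega_{sjh}\,b_{sj}}{r(v_{sj},h)},\qquad \hat Z_{tjh}=\max_{0\le s\le t}\frac{|\hat S_{sjh}|}{m_s}.
\]
Condition on the entire process. Then $\hat S_{tjh}$ is a sum of independent terms, and its mean is $S_{tj}$. Its variance is at most $h^2\sum_sb_{sj}^2/v_{sj}^2\le4LTh^2$. Since $r(v,h)\ge\sqrt\kappa\,v/h$, each term has absolute value at most $h\sqrt T$. By Bernstein's inequality, with high probability all the errors satisfy
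\[
|\hat S_{tjh}-S_{tj}|=O(hL\sqrt T)\le\delta Th/8,\qquad\text{and so}\qquad|\hat Z_{tjh}-Z_{tj}|\le h/8 .
\]

A pair $(j,h)$ nominated in round $t$ \emph{survives} if $\hat Z_{t-1,j,h}+v_{tj}>3h/8$. If $h=h_{tj}$, then $Z_{t-1,j}+v_{tj}>h/2$, so the pair survives. Conversely, a survivor has $Z_{t-1,j}+v_{tj}>h/4$, so $h\le2h_{tj}$.

For each survivor we replay column $j$. If $h=h_{tj}$, we put $j$ in $J_t$ and read the column. The conditional expected number of nominations with $h\le2h_{tj}$ in one round is $O(\sum_jh_{tj}^p/W)=O(1)$. By Lemma~\ref{lem:chernoff}, applied to the individual nominations, there are $O(T)$ survivors in total with high probability. They cost $O(T(n+T))$.

\paragraph{The cost of nominating and screening.}
Say that column $j$ is in \emph{class} $\nu$ in round $t$ if $\nu/2<v_{tj}\le\nu$, where $\nu$ is a power of two. We keep a list for each class, and rebuild the lists when $\chi_t=1$. We have $\nu^{-p}\le d$. Since $\|v_{T+1}\|_p\le2$, at most $(4/\nu)^p$ columns are ever in class $\nu$.

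Fix a class $\nu$ and a level $h\ge\nu$. There are $O(\log^2(2d))$ such pairs. Put $V=T\,r(\nu,h)\in[N,T]$. To generate nominations, propose members of the list at rate $h^pr(\nu,h)/W$ using geometric skips, and thin the proposals to the correct probabilities. By Lemma~\ref{lem:chernoff}, with high probability there are $O(\nu^{-p}Vh^p+L)$ proposals over the whole run. So the number of distinct columns nominated at level $h$ while in class $\nu$ is
\[
O\big(\nu^{-p}\min\{1,Vh^p\}+L\big).
\]

We update the estimates for $(j,h)$ only when this pair is nominated, resuming from the last update. Only rounds with $\omega_{sjh}=1$ need attention, since $m_s$ increases with $s$. We find them by geometric skips at rate $r(\nu,h)$, followed by thinning, which uses the stored history of $v$. With high probability this gives $O(V+L)=O(V)$ proposals for each column during its time in class $\nu$. Each costs $\tilde O(1)$ time and at most one query.

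Since $h\le8$ and $V\ge1$, we have $h^p=O(\min\{1,Vh^p\})$. The total time for the pair $(\nu,h)$ is therefore $\tilde O(\Gamma+T)$, where
\[
\Gamma=\nu^{-p}\,V\min\{1,Vh^p\}.
\]
If $V=N$, then $\Gamma\le dN$. Otherwise $V=T\nu^2/h^2$, and
\[
\Gamma\le\min\big\{dV,\ T^{p/2}V^{2-p/2}\big\}.
\]
For $p\le4$, the second expression is at most $T^2$, since $V\le T$. For $p>4$, take the geometric mean of the two expressions with weights $\frac{p-4}{p-2}$ and $\frac2{p-2}$. The powers of $V$ cancel, leaving
\[
\Gamma\le d^{(p-4)/(p-2)}\,T^{p/(p-2)}=\tilde O(H).
\]
The total time is $\tilde O(nT+T^2+dN+H)$. Since $T=\tilde O(\eps^{-2})$, $N=\tilde O(\eps^{-q})$ and $n\ge\eps^{-2}$, this is the claimed bound.
\end{proof}

\section{Lower Bounds for Games of Value Zero: Proof Details}\label{app:lower}

Repeating a row or appending zero columns does not make the problem easier. So it suffices to build instances with at most $n$ rows and $d$ columns. Both terms of Theorem~\ref{thm:lower}(a) follow from a standard direct-sum argument.

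\begin{lemma}\label{lem:needle}
Suppose that two distributions on strings, \emph{targets} and \emph{decoys}, cannot be distinguished with advantage greater than $1/10$ using at most $s$ queries. Consider $k$ independent blocks of $m\ge10$ strings. Each block has one target, at a uniformly random position, and $m-1$ decoys, all drawn independently. An algorithm with at most $kms/100$ queries names the position of the target in at most $2k/5$ blocks in expectation.
\end{lemma}
\begin{proof}
At most $k/10$ blocks receive more than $ms/10$ queries. Fix a block, simulate the others, and stop without an answer just before this block receives more than $ms/10$ queries.

First fill the block with decoys only, and choose an independent uniform position $i$. Consider the event that the algorithm names $i$ or attempts more than $s$ queries to string $i$. Its probability is at most $1/m+1/10$. The event can be decided with at most $s$ queries to string $i$. So making that string a target raises its probability by at most $1/10$, to at most $3/10$. Summing over the blocks and adding $k/10$ proves the lemma.
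\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
\emph{The term $d/\eps^q$.} Use one block of $m=\lfloor(3\eps)^{-q}\rfloor\le n$ rows. The target is the zero row, in position $i^*$, and a decoy is a uniformly random basis vector of $\R^d$. Then $\sigma=0$, and Lemma~\ref{lem:needle} applies with $s=d/10$. Since the entries are nonnegative, an $\eps$-dual solution satisfies
\[
\eps\ge\|A^\top\lambda\|_p\ge\Big(\sum_{i\ne i^*}\lambda_i^p\Big)^{1/p}\ge m^{-1/q}(1-\lambda_{i^*}).
\]
Thus $\lambda_{i^*}\ge2/3$, and the solution identifies the target. As $2/3>2/5$, the solver needs more than $md/1000=\Omega(d/\eps^q)$ queries.

\medskip\noindent
\emph{The term $n/\eps^2$.} Let $k$ be the largest power of $4$ that is at most $(900\eps)^{-2}$. For small $\eps$ we have $k\ge4$. Let $m=\lfloor n/k\rfloor-2$. A target is a uniform string in $\{\pm1\}^k$ with sum $0$. A decoy is a uniform string with sum $\sqrt k$.

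After $t\le k/100$ distinct queries, the next answer from a target has conditional mean in $[-1/3,1/3]$. For a decoy the mean is larger by $\sqrt k/(k-t)\le4/(3\sqrt k)$. By \eqref{eq:kl}, each query contributes at most $2/k$ to the relative entropy. By Pinsker's inequality, Lemma~\ref{lem:needle} applies with $s=k/100$. We use $k$ blocks.

Let $\psi_1,\dots,\psi_k$ be the rows of a Hadamard matrix whose first row and first column are all ones. Let $\psi_l'$ be $\psi_l$ with its first coordinate set to zero, so that $\sum_l\psi'_l=0$. The matrix $A$ has the rows
\begin{align*}
&\tfrac13\big(1,\ k^{-1/p}\psi_l',\ k^{-1/p}y\big)&&\text{for each string $y$ in block $l$, }l\in[k],\\
&\tfrac13\big(-\tfrac14,\ 0,\ \pm k^{-1/p}\psi_l\big)&&\text{for }2\le l\le k .
\end{align*}
There are at most $n$ rows and $2k+1\le d$ columns, and every row has $\ell_p$ norm at most $1$. A query to $A$ needs at most one query to the strings.

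We first show that $\sigma=0$ with probability at least $15/16$. Let $\bar y$ be the average of the $k$ targets. Since $\E\|\bar y\|_2^2=1$, we have $\|\bar y\|_2\le4$ with that probability. As $\bar y$ has sum zero, we can write $\bar y=\sum_{l\ge2}c_l\psi_l$, where $\|c\|_1\le\sqrt k\|c\|_2=\|\bar y\|_2\le4$. So $-\bar y/4$ is a convex combination of the vectors $\pm\psi_l$ with $l\ge2$. Give total weight $4/5$ to the corresponding combination of rows of the second kind, and weight $1/(5k)$ to each target row. The resulting vector is zero.

Now suppose that $\|A^\top\lambda\|_p\le\eps$. Let $M_l$ be the mass of $\lambda$ on block $l$, let $M=\sum_lM_l$, and put $\gamma=3\eps\sqrt k\le1/300$. Each of the three groups of coordinates gives a constraint.
\begin{itemize}
\item The first coordinate gives $|M-(1-M)/4|\le3\eps$. Hence $M\ge1/6$.
\item By orthogonality, $\|\sum_lM_l\psi_l'\|_2^2=k\sum_l(M_l-M/k)^2$. Since $k^{-1/2}\|\cdot\|_2\le k^{-1/p}\|\cdot\|_p$, the second group gives $\sum_l(M_l-M/k)^2\le\gamma^2/k$. So at most $144\gamma^2k$ blocks have $M_l<1/(12k)$.
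\item Targets and the vectors $\psi_l$ with $l\ge2$ have coordinate average $0$, while decoys have average $k^{-1/2}$. The third group therefore shows that the total mass on decoys is at most $\gamma$. So at most $24\gamma k$ blocks have decoy mass at least $1/(24k)$.
\end{itemize}
Since $144\gamma^2+24\gamma<0.1$, the target is the unique heaviest row in at least $0.9k$ blocks. A solver thus names the target in at least $\frac{15}{16}\cdot\frac23\cdot0.9k>2k/5$ blocks in expectation. By Lemma~\ref{lem:needle}, it needs more than $k^2m/10^4=\Omega(n/\eps^2)$ queries.
\end{proof}

\end{document}
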